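# Replication with Unknown Job Sizes: Upfront Strategies and the Limits of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Launching replicas adaptively can give a multi-server system a higher throughput than launching them upfront. We ask how much of this gain remains when service time is the product of a server slowdown and an independent job size that the scheduler cannot observe. Copies cannot be paused or killed, and in the results summarized here cancellation is instantaneous. For any number of heterogeneous servers with finite-mean slowdowns, the infimum of the service capacity over all size distributions of a given mean is exactly the best upfront throughput. We then determine how large the gain can be. For $K\ge2$ servers with i.i.d. slowdowns in $[1,L]$, $L\ge 2^{10}$, and Pareto sizes of index $1<\alpha\le2$, the largest relative gain over slowdown distributions is $\Theta(\min\{K,(\alpha-1)\log L\})$, with absolute constants. The large gains are attained by TreeRep, a policy that uses no timers. The converse covers every adaptive policy.

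## I. Introduction

The time that a shared server needs for a job varies widely from one run to the next [2]. A common remedy is to run several copies and cancel the rest when one finishes. Replication can even increase throughput, and Joshi and Kaushal [1] showed that it can do so most effectively when it is adaptive. In their examples, waiting to see which jobs are slow beats every policy that launches all copies together.

Their analysis takes all jobs to have the same size. When sizes vary, a long-running job has two possible explanations.

1. *Slow server.* A fresh copy may finish quickly and release both servers.
2. *Large job.* A fresh copy will also take long, and will hold a second server meanwhile.

A footnote in [1] suggests that most of its results extend to a random size $Y$ through a scaling factor $\mathbb E[Y]$. This is true of upfront replication. We show that the service capacity behaves differently, and answer the question: *how much is adaptivity worth to a scheduler that cannot tell a large job from a slow server?*

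### A. Related Work

**Optimality of No Replication and Full Replication.** For independent copies, Koole and Righter [3] and Joshi, Soljanin and Wornell [4] give aging conditions on the service time under which one of the two extreme policies is best. Raaijmakers and Borst [5] obtain results of this kind with general job sizes, for static probabilistic assignment of replicas.

**Adaptive Replication.** Joshi and Kaushal [1] compute the throughput of upfront replication, formulate the adaptive problem as a Markov decision process, and propose the MaxRate and AdaRep policies. They bound the capacity of homogeneous servers by optimizing the launch times of a single job. Our Lemmas 1 and 2 are a weighted form of that argument.

**Unknown Job Sizes.** The product of size and slowdown is the S&X model of Gardner, Harchol-Balter and Scheller-Wolf [6]. The closest earlier observation is due to Raaijmakers, Borst and Boxma [7]. For two server pools with unknown job types, they find numerically that thresholds add little to the better of no replication and full replication, and they attribute this partly to size variability. Anselmi and Walton [8] optimize timeouts when a job may be killed and relaunched, an action that is not available here. The use of a nearly scale-free distribution to defeat every choice of thresholds is familiar from search games [9]. Tails close to $1/y$ have also been measured for process lifetimes [10].

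**Main Differences from Previous Works.** Our converses cover all history-dependent policies and any number of servers, and need no aging condition on the slowdowns. To our knowledge, neither the worst-case capacity over size distributions nor the dependence of the adaptive gain on the tail of the job size was previously known.

## II. Problem Formulation

As in [1], $K$ servers take jobs in order from a central queue that is never empty.

### A. Job Service Times

Each job has a size $Y$ and a vector of slowdowns $(X_1,\dots,X_K)$ independent of $Y$. These variables are positive, have finite means, and are i.i.d. across jobs. A copy on server $i$ needs time $YX_i$.

The slowdowns of one job may be dependent and differently distributed. We call the servers *homogeneous* if the $X_i$ are i.i.d. copies of a variable $X$.

A job departs when its first copy finishes. If it was replicated, each of its servers then spends a time $\Delta\ge0$ on cancellation.

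### B. Scheduling Policy

The scheduler knows the distributions and observes launches and departures. It does not observe the size or slowdowns of an unfinished job. A free server may start a new job (***new***) or replicate a running one (***rep***). A copy runs until its job departs.

We also permit randomization and idling. The policies we construct use neither, so all results hold for the work-conserving class of [1] as well.

### C. Performance Metrics

**Definition 1 (Throughput and Service Capacity).** Let $T_n$ be the $n$th departure time. The throughput of a policy is $R=\liminf_n n/\mathbb E[T_n]$. The service capacity $R^*$ is its supremum over policies.

For a work-conserving policy, $T_n$ is at most the sum of $YX_1+\Delta$ over the first $n+K$ jobs. Hence $T_n/n$ is uniformly integrable, and $R$ agrees with the almost sure limit of $n/T_n$ used in [1] whenever that limit is a constant.

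An *upfront* policy fixes a partition $\mathcal P$ of the servers and launches each job on all servers of one block. Write $X_A=\min_{i\in A}X_i$. The renewal argument of [1, Theorem 1] gives the best upfront throughput:

$$R_{UpFr}=\max_{\mathcal P}\sum_{A\in\mathcal P}\frac1{\mathbb E[Y]\,\mathbb E[X_A]+\Delta\mathbf 1\{|A|>1\}}.$$

For $\Delta=0$ this equals $\rho/\mathbb E[Y]$, where

$$\rho=\max_{\mathcal P}\sum_{A\in\mathcal P}\frac1{\mathbb E[X_A]}.$$

**Definition 2 (Load Concentration).** The largest share of the load carried by sizes within a factor of two is

$$Q=\sup_{y>0}\frac{\mathbb E[Y\mathbf 1\{y\le Y<2y\}]}{\mathbb E[Y]}.$$

Equal sizes have $Q=1$. The Pareto($\alpha$) distribution, with $\Pr(Y>y)=y^{-\alpha}$ for $y\ge1$ and $\alpha>1$, has $\mathbb E[Y]=\alpha/(\alpha-1)$ and $Q=1-2^{1-\alpha}\le\alpha-1$.

**Definition 3 (Adaptivity Gap).** For $K$ homogeneous servers and $\Delta=0$, let $\Gamma(K,L,Y)$ be the supremum of $R^*/R_{UpFr}$ over all distributions of $X$ on $[1,L]$.

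### D. Main Contributions and Organization

**Example 1.** Take the two-server example of [1] with straggling probability $0.05$. Thus $\Delta=0$, $X_1=2$, and $X_2$ equals $20$ with probability $0.05$ and $1$ otherwise.

For $Y=1$, no replication has throughput $1.0128$ and full replication has $0.9524$. The adaptive policy of [1] lets server 1, when free, replicate a job that server 2 has failed to finish in one time unit. Its throughput is $2.95/2.195\approx1.344$, a gain of about 33%.

Now keep the servers and let $Y$ be Pareto($\alpha$) with $1<\alpha\le1.02$. Since $20^{0.02}\cdot0.9524<1.0128$, Corollary 2 below shows that no replication is *exactly* optimal. The entire gain has disappeared.

Section III proves that for $\Delta=0$ the worst-case capacity of any set of servers is its best upfront throughput. Sections IV and V give lower and upper bounds on $\Gamma$. These match up to absolute constants in the regimes stated in Theorem 5. Longer proofs are in the Appendix.

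### E. Notation

We write $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$, and $J(s)=\mathbb E[(Y-s)^+]$. The symbol $\log$ has base two. The size-biased version $\hat Z$ of a positive variable $Z$ is defined by $\mathbb E[f(\hat Z)]=\mathbb E[Zf(Z)]/\mathbb E[Z]$.

## III. Optimality of Upfront Replication

### A. Reduction to a Single Job

A *schedule* is a vector $\mathbf t\in[0,\infty]^K$ of launch times with $\min_i t_i=0$. A job following it departs at age $S=\min_i(t_i+YX_i)$. At age $u<S$ it occupies the servers $A(u)=\{i:t_i\le u\}$.

**Lemma 1 (Independent Schedules).** *Under any policy with positive throughput, each job follows a random schedule that is independent of its own size and slowdowns.*

*Proof.* Fix the policy's random choices and the variables of all other jobs. Run the system as though the given job never finished, extending the policy arbitrarily to impossible histories. Let $\mathbf t$ record its launch times relative to the first. This vector does not depend on the job's own variables. The real and fictitious runs agree until the job really departs. ∎

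**Lemma 2 (Charging Bound).** *Assign a rate $v(A)>0$ to each nonempty $A\subseteq[K]$, and let $V=\max_{\mathcal P}\sum_{A\in\mathcal P}v(A)$. Suppose that every deterministic schedule has expected charge*

$$\mathbb E\int_0^S v(A(u))\,du\ge\gamma>0.$$

*Then $R^*\le V/\gamma$ for every $\Delta\ge0$.*

*Proof.* Running jobs occupy disjoint sets, so charge accrues at total rate at most $V$. The first $n$ jobs have started by $T_n$. They have departed by $T_n+M_n$, where $M_n$ is the maximum of $Y\max_iX_i$ over these jobs. Integrability gives $\mathbb E[M_n]=o(n)$. By Lemma 1, $n\gamma\le V(\mathbb E[T_n]+o(n))$. ∎

No copy is older than its job, so every schedule satisfies

$$\Pr(S>u)\ge\Pr(YX_{A(u)}>u).\tag{1}$$

### B. General Job Sizes

For $q>0$, define

$$\delta(q)=\max_{A,B}\mathbb E\Big[\min\big\{1,\,2q\,|\ln(\hat X_A/\hat X_B)|\big\}\Big],$$

where $A,B$ are nonempty sets of servers and the two size-biased variables are taken independently. This function depends only on the servers. By bounded convergence, $\delta(q)\to0$ as $q\to0$.

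**Theorem 1 (Capacity with Dispersed Load).** *For any servers and any $\Delta\ge0$, if $(K-1)\delta(Q)<1$, then*

$$\mathbb E[Y]\,R^*\le\frac{\rho}{1-(K-1)\delta(Q)}.$$

The proof is in the Appendix. A job changes its set of servers at most $K-1$ times, and each change is well timed only for a limited range of sizes. When $Q$ is small, these ranges carry little load.

**Corollary 1 (Worst-Case Service Capacity).** *Fix any servers. If $\Delta=0$, then*

$$\inf_{Y:\ \mathbb E[Y]=1}R^*=\max_{\mathcal P}\sum_{A\in\mathcal P}\frac1{\mathbb E[\min_{i\in A}X_i]}.$$

*For any fixed $\Delta\ge0$ and Pareto($\alpha$) sizes, $R^*/R_{UpFr}\to1$ as $\alpha\downarrow1$.*

*Proof.* For $\Delta=0$, upfront replication attains $\rho$ for every $Y$ of mean one. Pareto distributions rescaled to mean one have $Q\to0$ as $\alpha\downarrow1$, so Theorem 1 gives the reverse inequality. Without rescaling, $\mathbb E[Y]\to\infty$, and therefore $\mathbb E[Y]R_{UpFr}\to\rho$ for each fixed $\Delta$. ∎

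The scheduler in Corollary 1 may be tailored to the size distribution. Even so, it can guarantee no more than one fixed partition does.

### C. Power-Law Job Sizes

For bounded slowdowns there is a bound whose loss does not depend on $K$.

**Theorem 2 (Capacity with Power-Law Sizes).** *Suppose that $1\le X_i\le L$ for all $i$, and that $y^\alpha\Pr(Y>y)$ is nondecreasing for some $\alpha>1$, as it is for Pareto($\alpha$). Let $v(\{i\})=1/\mathbb E[X_i]$, and let $v(A)=L^{\alpha-1}/\mathbb E[X_A]$ for $|A|\ge2$. Then for every $\Delta\ge0$,*

$$\mathbb E[Y]\,R^*\le\max_{\mathcal P}\sum_{A\in\mathcal P}v(A).$$

*Proof.* For $x\in[1,L]$, the tail condition gives

$$\Pr(Yx>u)\ge(x/L)^\alpha\Pr(Y>u/L)\ge xL^{-\alpha}\Pr(Y>u/L).$$

Hence $v(A)\Pr(YX_A>u)\ge\Pr(Y>u/L)/L$ whenever $|A|\ge2$.

Consider a schedule that starts on server $i$ and launches its second copy at $t\in[0,\infty]$. By (1), its expected charge after $t$ is at least $J(t/L)$. Its expected charge before $t$ is

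$$\frac{\mathbb E[\min(YX_i,t)]}{\mathbb E[X_i]}\ge\mathbb E[\min(Y,t/L)].$$

The two bounds add up to $\mathbb E[Y]$, and Lemma 2 applies. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, $R^*\le L^{\alpha-1}R_{UpFr}$ when $\Delta=0$. For any $\Delta\ge0$, no replication is throughput-optimal if*

$$\frac{L^{\alpha-1}}{\mathbb E[X_A]}\le\sum_{i\in A}\frac1{\mathbb E[X_i]}\qquad\text{whenever }|A|\ge2.$$

Indeed, under this condition the partition into single servers attains the maximum in Theorem 2.

## IV. The TreeRep and Paired AdaRep Policies

From now on the servers are homogeneous and $\Delta=0$.

An upfront policy guards against a rare, severe slowdown by giving many copies to every job. The following policy shares that protection among jobs.

**Definition 4 (TreeRep Policy).** Let $m=2^d$, with $d\ge1$ and $6m\le K$. Form $\lfloor K/(6m)\rfloor$ complete binary trees, each with $m$ leaves at level $0$ and a root at level $d$. Each node is a pool of servers that act together. A node at level $\ell<d$ has $\ell+1$ servers. The remaining servers go to the roots, at least $2m$ to each.

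A free leaf starts a new job. Any other free node replicates the current job of one of its children, alternating between the two. Simultaneous decisions are made from the leaves upward.

There are enough servers because $\sum_{\ell<d}(\ell+1)m2^{-\ell}<4m$. The policy never consults an elapsed time.

**Theorem 3 (Throughput of TreeRep).** *Suppose that $\mathbb E[Y^{1+\varepsilon}]\le2\,\mathbb E[Y]^{1+\varepsilon}$ for some $0<\varepsilon\le1$, and that $w=\min\{K,\varepsilon\log L\}\ge16$. There are a two-point distribution of $X$ on $[1,L]$ and a choice of $m$ for which*

$$R_{TreeRep}\ge\frac K{18\,\mathbb E[Y]}\ge\frac w{288}\,R_{UpFr}.$$

Small gains need a different construction. We split the servers into pairs and run the threshold policy AdaRep of [1] within each pair.

**Lemma 3 (Throughput of Paired AdaRep).** *For $K\ge2$, $L\ge2^{10}$, and Pareto($\alpha$) sizes with $1<\alpha\le2$,*

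$$\Gamma(K,L,Y)\ge1+\frac{1-L^{-(\alpha-1)/4}}{36}.$$

Both proofs are in the Appendix.

## V. Upper Bound on the Service Capacity

The bound in Corollary 2 is exponential in $(\alpha-1)\log L$, whereas the gain proved for TreeRep is linear. For homogeneous servers, the linear order is the correct one.

### A. Upper Bound for $K$ Homogeneous Servers

Let $1\le X\le L$ and $\bar F(x)=\Pr(X>x)$. For real $r>0$, put

$$\psi(r)=\int_0^\infty\bar F(x)^r\,dx,\qquad c_0=\min_{1\le r\le K}r\psi(r).$$

For integer $r$, the quantity $r\psi(r)$ is the computing time per unit size with $r$ upfront copies. For a fixed schedule, let $C(y)$ be the expected total server time spent on a job of size $y$.

The next lemma limits the number of size scales on which one schedule can be much cheaper than upfront replication.

**Lemma 4 (Few Favorable Scales).** *Fix a schedule and $\beta\ge8$. Then $C(y)\ge c_0y/(8\beta)$ for all but at most $1000(\log L)/\beta$ of the sizes $y\in\{2^i:i\in\mathbb Z\}$.*

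The proof is in the Appendix. It charges each favorable scale to a decrease in $\ln\psi$, whose total decrease is at most $\ln L$.

**Theorem 4 (Upper Bound on the Adaptivity Gap).** *For homogeneous servers with slowdowns in $[1,L]$, $\Delta=0$, and any size distribution,*

$$R^*\le\min\{K,\ 2^{10}+2^{18}Q\log L\}\,R_{UpFr}.$$

*Proof.* Since $S\ge YX_{[K]}$, Lemma 2 with $v\equiv1$ bounds $R^*$ by $K$ times the throughput of full replication.

For the second bound, take $\beta=8+2000Q\log L$. The intervals $[y,2y)$ belonging to the exceptional sizes in Lemma 4 carry at most half the load. The function $C$ is nondecreasing, so $C(Y)\ge c_0Y/(16\beta)$ outside these intervals. Lemma 2 with $v(A)=|A|$ gives

$$\mathbb E[Y]R^*\le32\beta K/c_0.$$

Let $r$ attain $c_0$, and let $r'=\lceil r\rceil\le\min(K,2r)$. Blocks of $r'$ servers give

$$\rho\ge\frac{\lfloor K/r'\rfloor}{\psi(r')}\ge\frac K{4c_0}.$$

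Thus $R^*\le128\beta R_{UpFr}$. ∎

### B. The Order of the Adaptivity Gap

**Theorem 5 (Value of Adaptivity).** *For homogeneous servers and $\Delta=0$, the following hold with absolute implied constants.*

*(a) If $K\ge2$, $L\ge2^{10}$, and $Y$ is Pareto($\alpha$) with $1<\alpha\le2$, then*

$$\Gamma(K,L,Y)-1=\Theta\big(\min\{K,(\alpha-1)\log L\}\big).$$

*(b) If $\mathbb E[Y^2]\le2\,\mathbb E[Y]^2$, as for equal or exponential sizes, then*

$$\Gamma(K,L,Y)=\Theta\big(\min\{K,1+\log L\}\big).$$

*Proof.* For (a), put $z=(\alpha-1)\log L$ and $w=\min(K,z)$. If $z\le1$, Corollary 2 gives $\Gamma-1\le2^z-1\le w$. If $z>1$, Theorem 4 gives $\Gamma\le2^{19}w$.

For the lower bound, $\varepsilon=(\alpha-1)/2$ satisfies

$$\mathbb E[Y^{1+\varepsilon}]=2\,\mathbb E[Y]\le2\,\mathbb E[Y]^{1+\varepsilon}.$$

If $w\ge1152$, Theorem 3 gives $\Gamma\ge w/576$, so $\Gamma-1\ge w/1152$. Otherwise, Lemma 3 gives $\Gamma-1\ge\min(1,z)/252$, and $\min(1,z)\ge w/1152$.

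Part (b) follows from Theorem 3 with $\varepsilon=1$, Theorem 4 with $Q\le1$, and $\Gamma\ge1$. ∎

For Pareto sizes, $\mathbb E[\ln\hat Y]=1/(\alpha-1)$. So, until the number of servers limits it, the largest gain is of the order of the logarithmic range of the slowdowns divided by the logarithmic spread of the load.

## VI. Concluding Remarks

The advantage of adaptive replication depends on knowing the scale of the jobs. With instantaneous cancellation, the best upfront partition gives exactly the throughput that can be guaranteed from the mean size alone. For homogeneous servers and Pareto sizes, Theorem 5 describes the passage from a vanishing gain to a gain of order $K$.

The constants in Theorem 5 are far from optimized, and Corollary 2 is the more useful numerical bound for moderate $L$. We have not determined the order of the gap for heterogeneous servers or for $\Delta>0$. Our converses also use the fact that a job's set of servers only grows, so they do not cover policies that pause or kill copies.

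## Appendix

### Proof of Theorem 1

Splitting $(s,\infty)$ into intervals of ratio two gives

$$\frac{s\Pr(Y>s)}{\mathbb E[Y]}=\mathbb E\Big[\frac s{\hat Y}\mathbf 1\{\hat Y>s\}\Big]\le\sum_{k\ge0}2^{-k}Q=2Q.$$

Since $J(s)=\int_s^\infty\Pr(Y>y)\,dy$, it follows that

$$|J(a)-J(b)|\le\mathbb E[Y]\min\{1,2Q|\ln(a/b)|\}.$$

Define

$$G_A(u)=\frac{\mathbb E[(YX_A-u)^+]}{\mathbb E[Y]\,\mathbb E[X_A]}=\frac{\mathbb E[J(u/\hat X_A)]}{\mathbb E[Y]}.$$

Then $G_A(0)=1$, $G_A(\infty)=0$, and $|G_A(u)-G_B(u)|\le\delta(Q)$.

Take $v(A)=1/\mathbb E[X_A]$, so that $V=\rho$. A schedule passes through sets $A_1\subset\dots\subset A_h$ with $h\le K$. Let it enter $A_k$ at time $u_k$, where $u_1=0$ and $u_{h+1}=\infty$. By (1), its expected charge divided by $\mathbb E[Y]$ is at least

$$\sum_{k=1}^h\big[G_{A_k}(u_k)-G_{A_k}(u_{k+1})\big]=1-\sum_{k=2}^h\big[G_{A_{k-1}}(u_k)-G_{A_k}(u_k)\big].$$

This is at least $1-(K-1)\delta(Q)$, and Lemma 2 completes the proof. ∎

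### Proof of Theorem 3

Rescale time so that $\mathbb E[Y]=1$. Let $m$ be the largest power of two not exceeding $w/8$, and let $p=2^{-8/\varepsilon}$. Let $X=p^{-m}$ with probability $p$, and $X=1$ otherwise. Then $m\ge2$, $m\ge w/16$, $6m\le K$, and $p^{-m}\le L$.

A block $A$ of $r$ servers has $r\,\mathbb E[X_A]\ge r\max(1,p^{r-m})\ge m$. Hence $R_{UpFr}\le K/m\le16K/w$, which is the second inequality of the theorem.

Now run TreeRep. An *assignment* is the period that one node spends on one job. Call it *slow* if all servers of the node have slowdown $p^{-m}$ for that job. Any other assignment lasts at most the job's size.

Let $\sigma_\ell$ be the expected total time before $T_n$ that nodes at level $\ell$ spend in slow assignments. At most $N=n+K$ jobs start before $T_n$. There are $M\ge K/12$ leaves, and they are always busy. Therefore

$$M\,\mathbb E[T_n]\le N+\sigma_0.\tag{2}$$

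A job can be assigned only to its leaf and that leaf's ancestors. These nodes are determined independently of the job's variables. So the expected number of slow assignments at level $\ell<d$ is at most $Np^{\ell+1}$, and

$$\sigma_d\le Np^{2m}p^{-m}=Np^m.$$

An assignment of a nonroot node overlaps at most two assignments of its parent. Indeed, the parent alternates between its children, and once it joins this node's job the two assignments end together.

Fix $\tau>0$. During one slow assignment, the parent's current assignment thus has age at most $\tau$ for a total time of at most $2\tau$. At all other moments it has age greater than $\tau$. The expected total time before $T_n$ that nodes at level $\ell+1$ spend at ages greater than $\tau$ is at most $\sigma_{\ell+1}+NJ(\tau)$. Each parent has two children, so

$$\sigma_\ell\le2\sigma_{\ell+1}+2N\big(\tau p^{\ell+1}+J(\tau)\big).$$

The moment condition gives $J(\tau)\le2\tau^{-\varepsilon}$. With $\tau=p^{-(\ell+1)/2}$, the expression in parentheses is at most $3\cdot16^{-(\ell+1)}$. Iterating,

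$$\sigma_0\le N\Big(mp^m+3\sum_{\ell\ge0}8^{-(\ell+1)}\Big)\le N\Big(\frac1{256}+\frac37\Big)\le\frac N2.$$

By (2), $R_{TreeRep}\ge2M/3\ge K/18$. ∎

### Proof of Lemma 3

**The servers.** Choose $p\in(0,1/4)$ with $p(1-2p)(L-1)=1$. Then $p\le2/L$. Let $X=L$ with probability $p$, and $X=1$ otherwise. Its mean satisfies

$$\mu=1+p(L-1)=2p(1-p)(L-1)<3.$$

Thus $\mathbb E|X_1-X_2|=\mu$, and so $2\,\mathbb E[\min(X_1,X_2)]=\mu$. Every larger block has $|A|\,\mathbb E[X_A]\ge3$. Consequently $\rho=K/\mu$.

**The cost of one job.** Put $U_i=YX_i$, and launch the second copy at time $t<\infty$. The total server time is

$$U_1+U_2-|U_1-U_2-t|+(t-U_1)^+.$$

Since $U_1-U_2$ is symmetric, the expectation is $\mu\mathbb E[Y]-s(t)$, where

$$s(t)=\mathbb E[(|U_1-U_2|-t)^+]-\mathbb E[(U_1-t)^+].$$

Write $z=t/(L-1)$ and $\bar F_Y(y)=\Pr(Y>y)$. Then

$$\begin{aligned}s(t)&=\mu J(z)-(1-p)J(t)-pLJ(t/L)\\&=(1-p)\int_z^t\bar F_Y-pL\int_{t/L}^z\bar F_Y.\end{aligned}$$

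Because $\alpha\le2$, the subtracted term is at most

$$pz\bar F_Y(z/2)\le16pz\bar F_Y(2z)\le16p\int_z^t\bar F_Y.$$

Hence $s(t)\ge\frac12\int_z^t\bar F_Y\ge0$ for every $t$.

Put $\tau=L^{1/4}$ and $\eta=1-\tau^{1-\alpha}$. For $\tau\le t\le L-1$,

$$s(t)\ge\frac12\int_1^\tau y^{-\alpha}\,dy\ge\frac{\eta\,\mathbb E[Y]}4.\tag{3}$$

**The policy.** Pair the servers. A free server replicates its partner's job if that job has age at least $\tau$, and otherwise starts a new job. An unpaired server never replicates.

Condition on the history when a job starts in a pair, and consider its fictitious run from Lemma 1. Its second launch time $t$ is its age at the partner's first completion once that age has reached $\tau$.

The partner initially holds an unreplicated job of age less than $\tau$. We have $\Pr(U_1>L/2)\le4/L$ and $\Pr(U_1>\tau)\ge\tau^{-2}$. So that job has duration above $L/2$ with conditional probability at most $4\tau^2/L$.

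Every job lasts at least one time unit, so the partner starts at most $\tau+1$ further jobs within time $\tau$. If none of the partner's jobs has duration above $L/2$, then $t\le\tau+L/2\le L-1$. Therefore

$$\Pr(t>L-1)\le\frac{4(\tau^2+\tau+1)}L\le\frac{12}{\sqrt L}<\frac12.$$

By (3) and Lemma 1, a job started in a pair has expected cost at most $(\mu-\eta/8)\mathbb E[Y]$.

Let $K'=2\lfloor K/2\rfloor\ge2K/3$. Of the first $n+K$ jobs, let $N_1$ start in pairs and $N_0$ on the unpaired server, if there is one. All servers stay busy, so

$$K'\mathbb E[T_n]\le(\mu-\eta/8)\mathbb E[Y]\mathbb E[N_1],\qquad(K-K')\mathbb E[T_n]\le\mu\mathbb E[Y]\mathbb E[N_0].$$

Since $N_0+N_1=n+K$,

$$\mathbb E[Y]R\ge\frac{K'}{\mu-\eta/8}+\frac{K-K'}\mu\ge\frac K\mu\Big(1+\frac\eta{36}\Big).\qquad∎$$

### Proof of Lemma 4

Put $c=c_0/\beta$. Throughout, $y$ ranges over $\{2^i:i\in\mathbb Z\}$, and $j,k,l,m$ range over $\{1,2,4,\dots\}$.

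**Step 1: A budget for the hazard.** Let $H=-\ln\bar F$ and $D(r)=\ln\psi(r/2)-\ln\psi(r)$. The function $\psi$ is nonincreasing with values in $[1,L]$. Hence $D\ge0$, and for each $r>0$,

$$\sum_{i\in\mathbb Z}D(2^ir)\le\ln L.\tag{4}$$

We claim that for $1\le r\le K$,

$$\int_0^x\bar F^r\le\frac{c_0}{2r}\quad\Longrightarrow\quad rH(x)\le4D(r).\tag{5}$$

Let $Z$ have density $\bar F^r/\psi(r)$. Since $\psi(r)\ge c_0/r$, the hypothesis gives $\Pr(Z\ge x)\ge1/2$. By Jensen's inequality,

$$D(r)=\ln\mathbb E\big[e^{rH(Z)/2}\big]\ge\frac r2\,\mathbb E[H(Z)]\ge\frac r4H(x),$$

which proves (5).

**Step 2: A lower bound on the cost.** Sort the schedule as $0=t_1\le\dots\le t_K$, and set $t_i=\infty$ for $i>K$. Let $k=k(y)$ be the least power of two for which

$$t_{2k}-t_k\ge cy/k.$$

Such a $k$ exists, and $t_k<\infty$. For $j<k(y)$, minimality gives

$$a_j(y):=\frac{t_{k(y)}-t_j}y<\sum_{l\ge j}\frac cl=\frac{2c}j.\tag{6}$$

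Define

$$x_*=\frac{c_0}{2K},\qquad F_*(x)=\Pr(X\le x)\mathbf 1\{x>x_*\},\qquad h(y)=\sum_{j<k(y)}jF_*(2a_j(y)).$$

Take $x\ge x_*$ and consider the time $t_k+xy/2$. A copy with index in $[j,2j)$, where $j<k$, has age at most $y\max(2a_j(y),x)$. Its service time exceeds this age with probability at least $(1-F_*(2a_j(y)))\bar F(x)$. For each later copy already launched, the corresponding probability is at least $\bar F(x)$.

If $\nu$ copies have been launched by this time, independence gives

$$\Pr(S>t_k+xy/2\mid Y=y)\ge(1-h(y))^+\,\bar F(x)^\nu.$$

Always $\nu\le K$. Moreover, $\nu<2k$ when $x<z(y):=2(t_{2k}-t_k)/y$. The job occupies at least $k$ servers from $t_k$ until it departs, so

$$C(y)\ge\frac{ky}2(1-h(y))^+\max\Big\{\int_{x_*}^\infty\bar F^K,\ \int_{x_*}^{z(y)}\bar F^{2k}\Big\}.$$

If $k\ge K/\beta$, the first integral is at least $\psi(K)-x_*\ge c_0/(2K)\ge c/(2k)$. Hence $C(y)\ge cy/8$ unless $y$ is of one of two types:

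- **Type 1:** $k(y)<K/\beta$ and $\int_{x_*}^{z(y)}\bar F^{2k(y)}<c/(2k(y))$.
- **Type 2:** $h(y)>1/2$.

**Step 3: Counting sizes of Type 1.** Fix $k<K/\beta$ and put $u=c/k$, so that $x_*<u/2$. Suppose that $b\ge1$ distinct sizes of Type 1 have $k(y)=k$.

Each has $z(y)\ge2u$, and $z(y)$ doubles when $y$ is halved with $k$ fixed. The smallest of them therefore has $z(y)\ge2^bu$. It follows that

$$\int_0^{2^bu}\bar F^{2k}\le u.$$

Since $\bar F$ is nonincreasing, this implies $H(2^bu)\ge(b\ln2)/(2k)$.

Take $r=\beta k/2$. Then $2k\le r\le K$ and $c_0/(2r)=u$, so (5) applies at $x=2^bu$. It gives

$$b\le\frac{16D(\beta k/2)}{\beta\ln2}.$$

Summing over $k$ and using (4), there are at most $16(\log L)/\beta$ sizes of Type 1.

**Step 4: Counting sizes of Type 2.** Fix $j\le m$ and put $g=2+\log(m/j)$. We first show that at most $g^2$ sizes satisfy both $j<k(y)$ and $a_j(y)>c/m$.

For such a size, let $k'=\min(k(y),4m)$. Minimality of $k(y)$ gives

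$$t_{k(y)}-t_{k'}\le\sum_{l\ge4m}\frac{cy}l=\frac{cy}{2m}.$$

Together with (6), this yields

$$\frac c{2m}<\frac{t_{k'}-t_j}y<\frac{2c}j.$$

There are $g$ possible values of $k'$, namely $2j,4j,\dots,4m$. The endpoints above have ratio $2^g$, so each value of $k'$ admits at most $g$ sizes. This proves the count.

By (6), every positive $a_j(y)$ lies in $(c/m,2c/m]$ for exactly one $m\ge j$. Since $F_*$ is nondecreasing,

$$\sum_yh(y)\le\sum_mF_*(4c/m)\sum_{j\le m}j\big(2+\log(m/j)\big)^2\le22\sum_m mF_*(4c/m).$$

The last step uses $\sum_{s\ge0}2^{-s}(s+2)^2=22$.

Put $r=\beta m/8\ge1$, so that $4c/m=c_0/(2r)$. The term indexed by $m$ vanishes unless $r<K$. In that case (5) gives

$$F_*(4c/m)\le H(4c/m)\le\frac{32D(\beta m/8)}{\beta m}.$$

By (4), $\sum_yh(y)\le704(\ln L)/\beta$. So there are at most $1408(\ln L)/\beta\le976(\log L)/\beta$ sizes of Type 2.

The two types together contain at most $992(\log L)/\beta$ sizes. ∎

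## References

[1] G. Joshi and D. Kaushal, "Synergy via redundancy: Adaptive replication strategies and fundamental limits," arXiv:2012.13608, 2020.

[2] J. Dean and L. Barroso, "The tail at scale," *Communications of the ACM*, vol. 56, no. 2, pp. 74–80, 2013.

[3] G. Koole and R. Righter, "Resource allocation in grid computing," *Journal of Scheduling*, vol. 11, pp. 163–173, 2008.

[4] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, vol. 2, no. 2, 2017.

[5] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, vol. 4, no. 3, 2020.

[6] K. Gardner, M. Harchol-Balter, and A. Scheller-Wolf, "A better model for job redundancy: Decoupling server slowdown and job size," in *Proceedings of IEEE MASCOTS*, 2016.

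[7] Y. Raaijmakers, S. Borst, and O. Boxma, "Threshold-based rerouting and replication for resolving job-server affinity relations," arXiv:2005.13353, 2020.

[8] J. Anselmi and N. Walton, "Stability and optimization of speculative queueing networks," arXiv:2104.10426, 2021.

[9] S. Gal, *Search Games*. Academic Press, 1980.

[10] M. Harchol-Balter and A. B. Downey, "Exploiting process lifetime distributions for dynamic load balancing," *ACM Transactions on Computer Systems*, vol. 15, no. 3, pp. 253–285, 1997.
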